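# Barrier-Driven Adaptation through Uncertain Actuators: A Converse Theorem and the Exact Price of an Unknown Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier-driven adaptation enforces safety by reacting with increasing force near the boundary. This paper asks how much force is needed when the command passes through an uncertain actuator. We consider an exactly measured scalar safety variable, driven by a bounded disturbance and by a linear actuator with unconstrained input. The relative degree may be infinite. For a one-sided constraint and actuators with nonnegative impulse response, we prove two results. (i) Every causal controller is matched in peak input by one memoryless barrier law, on all such actuators at once, at the cost of a factor of three in the tolerated disturbance. (ii) If the gain $b$ is unknown, a nondecreasing, polynomially bounded overhead $\rho(1/b)$ in peak input is achievable if and only if $\int^\infty dU/[U\lambda(C\rho(U))]<\infty$ for some $C$. Here $\lambda(r)$ is the real frequency at which the actuator attenuates by the factor $r$. For a two-sided constraint, we consider actuators known up to their gain whose transfer function decays like $\exp(-|s|^\alpha)$ in a half-plane, $0<\alpha<1$. We prove that (iii) a nondecreasing overhead is achievable if and only if $\int^\infty dU/[U(\ln\rho)^{1/\alpha-1}\ln\ln\rho]<\infty$. In particular, control by heat conduction admits a subpolynomial overhead for a one-sided constraint and no polynomial overhead for a two-sided one.

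## 1 Introduction

A control barrier function (CBF) turns a state constraint into an inequality on the input [2]. That inequality depends on the model. Adaptive CBFs replace unknown parameters by estimates and cover the estimation error with a margin [3, 4]. Kamaldar [1] removes the margin by driving the estimate with the gradient of a logarithmic barrier, so that the adaptation rate grows like $1/h$ as the safety margin $h$ tends to zero. The argument requires the input to act directly on $\dot h$. Higher relative degree and hardware with latency are listed in [1] as open directions. They raise two questions. How singular must the barrier be when an actuator intervenes? Would a controller with memory, probing or identification need less force?

Existing CBF methods handle actuators by modeling them or by bounding their effect. High-order CBFs need the relative degree and the additional states [5]. Robust designs cover unmodeled input dynamics with a margin [6]. Singular-perturbation results, including recent adaptive ones, need the actuator to be sufficiently fast [7, 8].

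Universal adaptive control needs less information. Miller and Davison [9] bound the transients of minimum-phase linear plants of unknown finite relative degree, and Hoagg and Bernstein [10] stabilize such plants given a bound on that degree. Funnel control enforces two-sided constraints for large classes of plants [11], and sufficient input levels under degraded actuation are given in [12]. These works do not determine the smallest peak input with which an adaptive controller can succeed.

Some limits valid for all controllers are known. Ho [13] finds the minimax peak state of a scalar discrete-time system with an unknown pole. Saligrama [14] studies whether information can be gathered before a safety-relevant commitment. Osgood integrals appear as lower bounds for prescribed-time regulation in [15].

This paper determines the cost, in peak input, of not knowing the actuator gain. The setting is scalar, with exact measurement, a bounded disturbance, a linear actuator initially at rest, and no saturation. We call a one-sided constraint a *wall* and a two-sided constraint a *gate*, after the narrow-gate example of [1]. The contributions are as follows.

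- For a wall and a nonnegative impulse response, we give an explicit safety test for barrier laws that does not involve the relative degree (Theorem 1). In the same setting, barrier laws match all causal controllers up to a factor of three in the disturbance (Theorem 2). This identifies exactly what must be known about the actuator (Corollary 1).
- For a wall and any nonnegative impulse response, we characterize the achievable polynomially bounded overheads (Theorem 3). A polynomial overhead exists exactly when the transfer function satisfies Carleman's condition (Corollary 2).
- For a gate, a known disturbance bound, and an actuator known up to its gain that decays like $\exp(-|s|^\alpha)$ in the sense of (A3) below, we characterize all achievable overheads (Theorem 4). A polynomial overhead exists exactly when $\alpha<1/2$, so heat conduction is the critical case (Corollary 3).

Several tools are borrowed. A disturbance that cancels the response to probing is a standard adversary; see [13]. The proof of Theorem 3 reduces to a blow-up problem for a Volterra inequality. For power kernels, its integral is of the classical type studied in [16, 17]. Our pulses use the convolution construction in [18, Section 1.3] and the inversion idea of [19]. Their cost has the form known for fast controls of the heat equation [20].

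Section 2 states the problem, Section 3 defines the controllers, and Section 4 proves their guarantees. Section 5 proves the converse results, Section 6 gives examples, and Section 7 concludes.

**Notation.** We write $(k*u)(t)=\int_0^t k(s)u(t-s)\,ds$ and $K(t)=\int_0^t k(s)\,ds$. Signals vanish for negative time. The relation $f\asymp g$ means that $f/g$ stays between two positive constants for large arguments. Constants $C$ and $c$ may change between lines and never depend on the gain $b$.

## 2 Problem Formulation

Consider
$$\dot y(t)=d(t)+b\,(k*u)(t),\qquad y(0)=0, \tag{1}$$
where $y$ is measured, $u$ is the command, $k$ is the impulse response of the actuator, and $b>0$ is its gain. The disturbance $d$ collects the uncertain drift and the nominal control. Fix $\varepsilon>0$. The *wall* constraint is $h:=\varepsilon+y>0$, and the *gate* constraint is $|y|<\varepsilon$. Throughout, we assume the following.

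**(A1)** The disturbance is measurable and $|d|\le v$, where $v>0$. The kernel $k$ is real and not zero almost everywhere, and $W(s):=\int_0^\infty k(t)e^{-st}dt$ converges absolutely for $s>0$.

The results for walls use (A2), and those for gates use (A3).

**(A2)** $k\ge0$.

**(A3)** There exist $\alpha\in(0,1)$, $\sigma>0$ and $c_*>1$ such that $e^{\sigma t}k(t)$ is integrable and, for all $\operatorname{Re}s\ge-\sigma$,
$$c_*^{-1}e^{-c_*|s|^\alpha}\le|W(s)|\le c_*e^{-|s|^\alpha/c_*}.$$

Assumption (A2) covers cascades of first-order lags and integrators, fractional lags, and diffusion. Assumption (A3) describes stable minimum-phase actuators of infinite relative degree, and it allows $k$ to change sign. Both hold for $W(s)=\exp(-(s+1)^\alpha)$.

**Definition 1.** A *controller* assigns to each continuous path $y$ a measurable input $u$ such that $u(t)$ depends only on $y|_{[0,t]}$. The input is locally bounded on an interval $[0,t_e)$, where either $t_e=\infty$ or $u$ is unbounded on $[0,t_e)$.

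**Definition 2.** A controller is *safe for $(bk,v)$ with peak $P$* if, for every $d$ allowed by (A1), a closed-loop solution exists, and every closed-loop solution extends to $[0,\infty)$, satisfies the constraint, and has $|u|\le P$.

If $b$ is known, rescaling $u$ shows that the infimal peak is $P_*/b$, where $P_*$ does not depend on $b$. We measure adaptive controllers against this benchmark.

**Definition 3.** A *price* is a nondecreasing function $\rho:[1,\infty)\to[e^e,\infty)$. It is *achievable* if there exist a controller and a constant $C$ such that, for every $b\in(0,1]$, the controller is safe for $(bk,v)$ with peak $C\rho(1/b)/b$. The controller may depend on $k$, $v$, $\varepsilon$ and $\rho$, but not on $b$.

Only the behavior of $\rho(U)$ for large $U=1/b$ matters, and explicit formulas for $\rho$ are meant in that range.

**Remark 1.** Let $\dot x=f(x)+F(x)\theta+g(x)(\nu+k*u)$, where $\nu$ is the nominal actuation and $k,u\ge0$. Suppose that, on $\{h<\varepsilon\}$, we have $L_gh\ge b$ and $L_fh+L_Fh\,\theta+L_gh\,\nu\ge-v$. Then $\dot h\ge-v+b\,(k*u)$ on that set. Theorem 1 applies to this inequality.

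## 3 Barrier Laws and the Pulse Controller

For a wall, we use feedback of the following kind.

**Definition 4.** A *barrier law* is $u=\phi(h)$, where $\phi:\mathbb R\to[0,\infty]$ is continuous, nonincreasing, locally Lipschitz where it is finite, and zero on $[\varepsilon,\infty)$.

A barrier law becomes an adaptation law when an integrator is counted as part of $k$. For instance, take the design in [1] with one parameter, a constant regressor $\psi$, and an active CBF constraint with rate $\alpha_0$. If only the barrier term of the update is kept and the projection is omitted, then
$$\dot h=-\alpha_0h-\psi\tilde\theta(0)+\Gamma\psi^2\int_0^t\frac{ds}{h(s)(1+h(s))}. \tag{2}$$
This has the form (1) with $k\equiv1$, $b=\Gamma\psi^2$ and $u=1/(h(1+h))$.

One barrier law will serve for many actuators at once:
$$\phi_*(h):=\exp\big(e^{\varepsilon/h}\big)-e^e,\qquad 0<h\le\varepsilon. \tag{3}$$

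In a gate, a push away from one side is a push toward the other. We therefore use inputs whose effect on $\dot y$ ends after a short time. Under (A3), let $\beta:=1/\alpha-1$.

**Lemma 1.** Assume (A3). There exist $\tau_1,D>0$ with the following property. For each integer $n\ge1$, there is an input $p_n$, zero for $t<0$, with $|p_n(t)|\le De^{n-\sigma t}$, such that $\chi_n:=k*p_n$ is a probability density supported in $[0,\tau_n]$, where $\tau_n:=\tau_1n^{-\beta}$.

*Proof.* Let $a:=2e(c_*+1)^{1/\alpha}$, $a_j:=aj^{-1/\alpha}$ and $\tau_1:=a/\beta$. Let $\chi_n$ be the convolution of the uniform densities on $[0,a_j]$ over all $j>n$. Its support lies in $[0,\tau_n]$, because $\sum_{j>n}a_j\le an^{-\beta}/\beta$. Its Laplace transform is
$$\hat\chi_n(s)=\prod_{j>n}\frac{1-e^{-a_js}}{a_js}.$$
For $\operatorname{Re}s\ge-\sigma$, the $j$th factor has modulus at most $e^{\sigma a_j}\min\{1,2/(a_j|s|)\}$. At least $(c_*+1)|s|^\alpha-n-1$ indices $j>n$ satisfy $a_j|s|\ge2e$. Hence
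$$|\hat\chi_n(s)/W(s)|\le c_*e^{\sigma\tau_1+n+1}e^{-|s|^\alpha}.$$
Let $p_n$ be the inverse Laplace transform of $\hat\chi_n/W$. It can be computed on any line $\operatorname{Re}s=\lambda>-\sigma$, which gives $|p_n(t)|\le De^{n+\lambda t}$ with $D$ independent of $n$ and $\lambda$. Letting $\lambda\to\infty$ shows that $p_n(t)=0$ for $t<0$. Letting $\lambda\downarrow-\sigma$ gives the stated bound. Finally, $k*p_n=\chi_n$ because their Laplace transforms agree. ∎

To *launch* $Ap_n$ at time $t_0$ means to add $Ap_n(t-t_0)$ to the input for all later times. By Lemma 1, this moves $y$ monotonically by $bA$ during $[t_0,t_0+\tau_n]$ and has no further effect on $\dot y$.

Given a price $\rho$ and an integer $n_*\ge3$, define
$$R(\ell):=\ln\rho(e^\ell),\qquad N(\ell):=\max\{n_*,\lfloor R(\ell)/2\rfloor\}.$$
Starting from $n_0:=n_*$ and $\ell_0:=0$, define
$$n_{j+1}:=N(\ell_j),\quad \ell_{j+1}:=\ell_j+\tfrac\beta2\ln n_{j+1},\quad \delta_j:=\tau_{n_j},\quad A_j:=4v\delta_je^{\ell_j}. \tag{4}$$

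> **Algorithm 1 (pulse controller).**
>
> 1. *Probe.* For $j=0,1,\dots$, launch $A_jp_{n_j}$, wait for time $\delta_j$, and record the resulting increment $\Delta_j$ of $y$. Stop at the first index $J$ with $|\Delta_J|\ge3v\delta_J$.
> 2. *Estimate.* Set $\hat b:=\Delta_J/A_J$.
> 3. *Regulate.* From then on, at times $s_i$ spaced $\tau_{n_*}$ apart, launch $-\hat b^{-1}y(s_i)\,p_{n_*}$.

## 4 Closed-Loop Analysis

We begin with a safety test for barrier laws. The key observation is that $h$ falls no faster than $v$, so it can reach a low level only after the barrier has been acting for some time.

**Theorem 1.** Assume (A2). Let $\phi$ be a barrier law, and let $m\in(0,\varepsilon)$ satisfy $\phi(m)<\infty$ and
$$b\int_0^\infty k(s)\,\phi(m+vs)\,ds\ge v. \tag{5}$$
Then $u=\phi(h)$ is safe on the wall for $(bk,v)$ with peak $\phi(m)$, and $h\ge m$. The bound $h\ge m$ also holds for every absolutely continuous $h$ with $h(0)\ge\varepsilon$ that satisfies $\dot h\ge-v+b\,k*\phi(h)$ almost everywhere on $\{h<\varepsilon\}$.

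*Proof.* Since $k*\phi(h)\ge0$, the function $\min\{h,\varepsilon\}$ decreases at rate at most $v$. Suppose that $h(t)\le m$. Then $t\ge(\varepsilon-m)/v$, and $h(t-s)\le m+vs$ for $0\le s<(\varepsilon-m)/v$. For larger $s$, we have $\phi(m+vs)=0$. Monotonicity of $\phi$ and (5) therefore give $b\,(k*\phi(h))(t)\ge v$. Thus $\dot h\ge0$ almost everywhere on $\{h\le m\}$, which implies $h\ge m$ and $u\le\phi(m)$.

The closed loop is the Volterra equation $h(t)=\varepsilon+\int_0^td+b\,(K*\phi(h))(t)$. The contraction principle gives a unique local solution, and the bounds just proved make it global. ∎

**Remark 2.** Suppose that $\phi$ is finite on $(0,\infty)$ and
$$\int_0^1k(s)\,\phi(vs)\,ds=\infty. \tag{6}$$
By monotone convergence, (5) then holds for every $b>0$ once $m$ is small enough. If $k(s)\asymp s^{q-1}$ near zero, a singularity $h^{-q}$ suffices. The logarithmic barrier of [1] is the case $q=1$.

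To turn (5) into a peak bound, we use the transfer function on the real axis. Under (A2), $W$ decreases strictly to zero. Define the *bandwidth*
$$\lambda(r):=\inf\{\lambda\ge1:\ W(\lambda)\le1/r\},\qquad r>0.$$
Then $W(\lambda(r))\le1/r$, with equality whenever $\lambda(r)>1$.

**Lemma 2.** Assume (A2). If $K(t_0)=0$ for some $t_0>0$, then $W(\lambda)\le W(1)e^{-(\lambda-1)t_0}$ for $\lambda\ge1$. Otherwise, for every $t_0>0$ and all sufficiently large $\lambda$,
$$\int_0^{t_0}k(s)e^{-\lambda s}ds\ge\tfrac12W(\lambda).$$

*Proof.* The integral over $[t_0,\infty)$ is at most $W(1)e^{-(\lambda-1)t_0}$, which proves the first claim. The second follows by comparing this with $W(\lambda)\ge K(t_0/2)e^{-\lambda t_0/2}$. ∎

**Proposition 1.** Assume (A2). Let $\rho$ be a price with $\rho(U)\le U^\gamma$ for some $\gamma>0$ and all large $U$. Suppose that, for some $C_*>0$,
$$\int_1^\infty\frac{dU}{U\,\lambda(C_*\rho(U))}<\infty. \tag{7}$$
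Then a barrier law achieves $\rho$ on the wall.

*Proof.* Let $\Lambda(\ell):=\lambda(C_*\rho(e^\ell))$. This function is nondecreasing, and $1/\Lambda$ is integrable on $[0,\infty)$. If $K$ vanished at a positive time, Lemma 2 would give $\Lambda(\ell)=O(\ell)$, a contradiction. The second part of Lemma 2 therefore applies.

Let $a:=\gamma+2$, and define $\ell(t)$ by $t=\int_{\ell(0)}^{\ell(t)}d\ell/\Lambda(\ell/a)$. Choose $\ell(0)$ so large that $\ell$ blows up at a time $t_1\le\varepsilon/(2v)$. Set $\phi(h):=e^{\ell(t_1-h/v)}$ for $0<h\le vt_1$, and interpolate linearly to zero on $[vt_1,\varepsilon]$.

Let $L$ be large, and let $t\ge t_1/2$ and $m$ satisfy $\ell(t)=L$ and $m=v(t_1-t)$. For $0\le s\le t$, we have $\ell(t-s)\ge L-\Lambda(L/a)s$. Lemma 2 gives
$$\int_0^\infty k(s)\phi(m+vs)\,ds\ \ge\ e^L\int_0^{t_1/2}k(s)e^{-\Lambda(L/a)s}ds\ \ge\ \frac{e^L}{2C_*\rho(e^{L/a})}.$$
For small $b$, choose $e^L=2C_*v\rho(1/b)/b$. Then $e^L\le b^{-a}$, so $\rho(e^{L/a})\le\rho(1/b)$ and (5) holds. The peak is $\phi(m)=e^L$. This covers $b\le b_0$ for some $b_0>0$, and the level $m$ chosen for $b_0$ also works for all $b\ge b_0$. ∎

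The law in Proposition 1 is tailored to $k$. The law (3) uses none of $k$, $b$ and $v$.

**Proposition 2.** Assume (A2), and let $\Omega(U):=\ln U\,(\ln\ln U)^2$. In each of the following cases, (3) is safe on the wall with finite peak for all $b,v>0$, and it achieves the stated price.

1. If $W(\lambda)\ge c\lambda^{-q}$ for large $\lambda$, where $q>0$, the price is $\Omega^q$.
2. If $W(\lambda)\ge\exp(-c\lambda^\alpha)$ for large $\lambda$, where $0<\alpha<1$, the price is $\exp(C\Omega^\alpha)$ for some $C$.

*Proof.* In both cases, Lemma 2 shows that $K(t)>0$ for all $t>0$. Let $L$ be large, $m:=\varepsilon/\ln L$ and $\Lambda:=vL(\ln L)^2/\varepsilon$. Convexity of $e^{\varepsilon/h}$ gives $e^{\varepsilon/(m+vs)}\ge L-\Lambda s$. Also, $\phi_*(h)\ge\frac12\exp(e^{\varepsilon/h})$ for $h\le\varepsilon/2$. Lemma 2 with $t_0=\varepsilon/(4v)$ now shows that (5) holds whenever
$$b\,e^LW(\Lambda)\ge4v,$$
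and then the peak is at most $e^L$. With $U=1/b$ large, take $e^L=CU\Omega^q$ in the first case and $e^L=U\exp(C\Omega^\alpha)$ in the second. In both cases $L/\ln U\to1$, so the inequality holds for a suitable $C$. Larger gains are covered as in Proposition 1. ∎

We now turn to the gate. The next result also allows the sign of $b$ to be unknown.

**Proposition 3.** Assume (A3), and let $\rho$ be a price with
$$\int_1^\infty\frac{dU}{U\,(\ln\rho(U))^{\beta}\,\ln\ln\rho(U)}<\infty. \tag{8}$$
If $n_*$ is large enough, then, for all $0<|b|\le1$, Algorithm 1 keeps $|y|\le3\varepsilon/5$ and $|u|\le C\rho(1/|b|)/|b|$.

*Proof.* We first show that the total probing time $\Sigma:=\sum_{j\ge0}\delta_j$ tends to zero as $n_*\to\infty$. Let $f:=1/(N^\beta\ln N)$. Since $R\le3N\le N^2$, we have $f\le2\cdot3^\beta/(R^\beta\ln R)$. By (8) and dominated convergence, $\int_0^\infty f\to0$.

By (4), $\delta_{j+1}=(2\tau_1/\beta)(\ell_{j+1}-\ell_j)f(\ell_j)$. If $N(\ell_{j+1})\le2N(\ell_j)$, then $f\ge2^{-\beta-1}f(\ell_j)$ on $[\ell_j,\ell_{j+1}]$, so $\delta_{j+1}\le C\int_{\ell_j}^{\ell_{j+1}}f$. Along the remaining indices, $N(\ell_j)$ at least doubles each time, so their total contribution is at most $Cn_*^{-\beta}$. These constants do not depend on $n_*$. Hence $\Sigma\to0$, and we fix $n_*$ such that
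$$5v\Sigma+4v\tau_1n_*^{-\beta/2}\le\varepsilon/2. \tag{9}$$

Next, consider the probe. Lemma 1 gives $|\Delta_j-bA_j|\le v\delta_j$. If the probe does not stop at $j$, then $|b|A_j<4v\delta_j$, that is, $e^{\ell_j}<1/|b|$. Since $\ell_j\to\infty$, it stops at a finite $J$. Applying the last inequality at $J-1$, or using $|b|\le1$ if $J=0$, gives
$$e^{\ell_J}\le n_J^{\beta/2}/|b|,\qquad n_J\le n_*+\tfrac12\ln\rho(1/|b|). \tag{10}$$
Thus $|b|A_J\le4v\tau_1n_*^{-\beta/2}$. During the probe, $|y|\le v\Sigma+\sum_{j\le J}|b|A_j\le\varepsilon/2$ by (9). By (10), the probing pulses contribute to $|u|$ at most
$$\sum_{j\le J}A_jDe^{n_j}\le4vD\Sigma\,e^{\ell_J+n_J}\le Ce^{2n_J}/|b|\le C\rho(1/|b|)/|b|.$$

Finally, consider regulation. We have $|\hat b-b|\le v\delta_J/A_J\le|\hat b|/3$, so $b/\hat b\in[2/3,4/3]$. For $0\le r\le\tau_{n_*}$,
$$y(s_i+r)=\Big(1-\frac b{\hat b}\int_0^r\chi_{n_*}\Big)y(s_i)+\int_{s_i}^{s_i+r}d.$$
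The last term has modulus at most $\varepsilon/10$ by (9). The factor in parentheses has modulus at most $1$, and at most $1/3$ when $r=\tau_{n_*}$. By induction, $|y(s_i)|\le\varepsilon/2$ for all $i$, and $|y|\le3\varepsilon/5$ at all times. The regulating pulses decay exponentially and are evenly spaced, so their sum is at most $C/|\hat b|\le C/|b|$. ∎

Along a path on which the probe never stops, $k*u$ is unbounded on $[0,\Sigma)$, and so is $u$. Algorithm 1 is therefore a controller in the sense of Definition 1.

## 5 Comparison with Arbitrary Causal Controllers

This section shows that no controller improves on the prices in Propositions 1 and 3. Fix a controller, and let $T:=2\varepsilon/v$. Let $u^\circ$ be its response to the steady descent $y^\circ(t):=-vt/2$. Define $T_0:=\min\{T,t_e\}$ and $z^\circ:=k*u^\circ$. Note that $u^\circ$ and $T_0$ do not depend on the plant.

**Lemma 3.** Suppose that the controller is safe for $(bk,v)$ with peak $P$, on the wall or in the gate. Then there is a first time $t_b\in(0,T_0)$ at which $b|z^\circ(t_b)|=v/2$. On $[0,t_b)$, the pair $(y^\circ,u^\circ)$ is a closed-loop solution, and $|u^\circ|\le P$.

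*Proof.* The function $z^\circ$ is continuous, with $z^\circ(0)=0$. While $b|z^\circ|\le v/2$, the disturbance $d=-v/2-bz^\circ$ is admissible and produces $y^\circ$. If this lasted throughout $[0,T_0)$, then either $u^\circ$ would be unbounded or $y^\circ$ would reach $-\varepsilon$. Both contradict safety. ∎

The next theorem converts any controller into a barrier law.

**Theorem 2.** For every controller and every $v>0$, there is a barrier law $\phi$ with the following property. For all $k$ satisfying (A2) and all $b,P>0$, if the controller is safe on the wall for $(bk,v)$ with peak $P$, then $\phi$ is safe on the wall for $(bk,v/3)$ with peak $P$.

*Proof.* For $t<T_0$, let $\bar u(t):=\sup_{s<t}|u^\circ(s)|$, with $\bar u(0):=0$. This function is nondecreasing, and $|u^\circ|\le\bar u$ almost everywhere. Lemma 3 gives
$$\bar u(t_b)\le P,\qquad b\int_0^{t_b}k(s)\,\bar u(t_b-s)\,ds\ge v/2. \tag{11}$$

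We remove the jumps of $\bar u$ by stretching time. Let $\eta:=T/\pi$ and $g(t):=t+\eta\arctan\bar u(t)$, so that $g(t)<3\varepsilon/v$. Define $\tilde u:\mathbb R\to[0,\infty]$ by
$$\arctan\tilde u(r):=\max\Big\{0,\ \sup_{0\le t<T_0}\min\big\{\arctan\bar u(t),\ (r-t)/\eta\big\}\Big\}.$$
The right side is nondecreasing and Lipschitz, and it vanishes for $r\le0$. Moreover, $\tilde u(g(t))=\bar u(t)$. Indeed, at $r=g(t)$, the time $t$ attains $\arctan\bar u(t)$, earlier times are limited by the first entry of the minimum, and later times by the second.

Thus $\phi(h):=\tilde u(3(\varepsilon-h)/v)$ is a barrier law. Let $m:=\varepsilon-vg(t_b)/3\in(0,\varepsilon)$. Then $\phi(m)=\bar u(t_b)\le P$. For $0\le s\le t_b$, we have $g(t_b)-s\ge g(t_b-s)$, and hence
$$\phi(m+vs/3)=\tilde u(g(t_b)-s)\ge\bar u(t_b-s).$$
By (11), condition (5) holds with $v/3$ in place of $v$. Theorem 1 completes the proof. ∎

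As a consequence, the only prior knowledge needed is a limit on how flat the step response $K$ can be at zero.

**Corollary 1.** Let $\mathcal K$ be a family of kernels satisfying (A1) and (A2). On the wall, the following statements are equivalent.

1. For some $v>0$, one controller is safe with finite peak for all $k\in\mathcal K$ and $b>0$.
2. One barrier law is safe with finite peak for all $k\in\mathcal K$ and all $b,v>0$.
3. There is a nondecreasing $\vartheta:(0,1]\to(0,\infty)$ such that $\limsup_{t\downarrow0}K(t)/\vartheta(t)>0$ for every $k\in\mathcal K$.

*Proof.* Statement 2 implies statement 1. Assume statement 3, and choose a barrier law that is finite on $(0,\infty)$ with $\phi(h)\ge1/\vartheta(h^2)$ for small $h$. For small $t$,
$$\int_0^tk(s)\phi(vs)\,ds\ge K(t)/\vartheta(v^2t^2)\ge K(t)/\vartheta(t).$$
The right side does not tend to zero, so (6) holds. Statement 2 follows from Remark 2.

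Assume statement 1. Let $\zeta(s):=\bar u(T_0-s)$ for $0<s\le T_0$, and $\zeta(s):=0$ for $s>T_0$. Letting $b\downarrow0$ in (11) shows that $\int_0^\infty k\zeta=\infty$. Set $\vartheta(t):=t/(1+\zeta(t/2))$. If $K\le\vartheta$ near zero, then the integral of $k\zeta$ over $[2^{-j-1},2^{-j}]$ is at most $2^{-j}$ for all large $j$. This is a contradiction, which proves statement 3. ∎

No controller handles all positive kernels, because a kernel equal to $\vartheta$ on $(0,1]$ has $K(t)\le t\vartheta(t)$ there. We now determine the price on a wall.

**Theorem 3.** Assume (A2), and let $\rho$ be a price with $\rho(U)\le U^\gamma$ for some $\gamma>0$ and all large $U$. Then $\rho$ is achievable on the wall if and only if (7) holds for some $C_*>0$. In that case, a barrier law achieves it.

*Proof.* Sufficiency is Proposition 1. Conversely, suppose that a controller has peak $C_0\rho(1/b)/b$ for all $b\in(0,1]$. For $t<T_0$, define
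$$V(t):=\max\Big\{1,\ \frac3v\max_{s\le t}|z^\circ(s)|\Big\}.$$
This function is continuous and nondecreasing, and it is unbounded by Lemma 3. For $b=1/V(t)$, we have $t<t_b$, so $|u^\circ(t)|\le C_0V(t)\rho(V(t))$. With $C_1:=3C_0/v$, monotonicity gives
$$V(t)\le\max\Big\{1,\ C_1\int_0^tk(s)\,V(t-s)\,\rho(V(t-s))\,ds\Big\}. \tag{12}$$

Suppose that (7) fails for $C_*=2C_1$. Let $\Lambda(\ell):=\lambda(C_*\rho(e^\ell))$ and $a:=2(1+\gamma)$. Define $\Phi$ by $t=\int_{\Phi(0)}^{\Phi(t)}d\ell/\Lambda(a\ell)$, where $\Phi(0)$ is large. Because (7) fails, $\Phi$ is finite for all $t$. Since $V$ is unbounded, there is a first time $t$ with $V(t)=e^{\Phi(t)}$. Let $L:=\Phi(t)$, and split the integral in (12) into two parts.

If $\Phi(t-s)\ge L/a$, then $\dot\Phi\ge\Lambda(L)$ almost everywhere on $[t-s,t]$. Hence $V(t-s)\le e^{L-\Lambda(L)s}$. These values of $s$ contribute at most
$$e^L\rho(e^L)W(\Lambda(L))\le e^L/C_*.$$
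For the other values of $s$, we have $V\rho(V)\le e^{L/a}\rho(e^{L/a})\le e^{L/2}$. They contribute at most $K(T)e^{L/2}$.

Thus (12) gives $e^L\le e^L/2+C_1K(T)e^{L/2}$. Since $L\ge\Phi(0)$, this is false when $\Phi(0)$ is large. ∎

**Corollary 2.** Assume (A2), and let $\gamma>0$. The price $U^\gamma$ is achievable on the wall if and only if
$$\int_1^\infty\frac{\ln(1/W(\lambda))}{\lambda^2}\,d\lambda<\infty.$$

*Proof.* Let $r_0:=\ln(1/W(1))$. After the substitution $r=\ln(C_*U^\gamma)$, condition (7) states that $\int_{r_0}^\infty dr/\lambda(e^r)<\infty$. By Fubini's theorem, this integral equals $\int_1^\infty[\ln(1/W(\lambda))-r_0]\lambda^{-2}d\lambda$. ∎

This is the logarithmic integral of Carleman's theory of quasi-analytic functions. Under (A2) and (A3), it converges for every $\alpha<1$.

A gate imposes a second limit. When the response first becomes visible, part of its future growth is already determined by past inputs. On a wall that growth is harmless, whereas in a gate it must fit inside the constraint.

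**Theorem 4.** Assume (A3). A price $\rho$ is achievable in the gate if and only if (8) holds. In that case, Algorithm 1 achieves it.

*Proof.* Sufficiency is Proposition 3. Conversely, suppose that a controller has peak $P(b):=C_0\rho(1/b)/b$ for all $b\in(0,1]$.

*Step 1: kernel estimates.* By (A3) and Fourier inversion, $k$ agrees almost everywhere with a smooth function on $\mathbb R$ that vanishes for $t\le0$. Moreover, there is $B\ge1$ such that, for all $n\ge1$,
$$\sup|k^{(n)}|\le\frac{c_*}{2\pi}\int_{\mathbb R}|\omega|^ne^{-|\omega|^\alpha/c_*}d\omega\le B^nn^{n/\alpha}. \tag{13}$$
Taylor's formula at zero and $n!\ge(n/e)^n$ give
$$|k(t)|\le(eBn^\beta t)^n,\qquad t\ge0. \tag{14}$$

*Step 2: a safe response cannot be large.* Fix $b=e^{-\ell}$ with $\ell\ge0$. Extend the solution in Lemma 3 beyond $t_b$, with $d=0$ there, to a global safe solution $(y,u)$. Let $z:=k*u$ and $Y(t):=\int_0^tz$. Since $bY=y-\int d$, we have $|Y|\le3\varepsilon/b$ on $(-\infty,T]$. On the same set, (13) gives $|z^{(n)}|\le TB^nn^{n/\alpha}P(b)$.

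Take $n:=\lceil R(\ell)\rceil$ and $w:=1/(e^2Bn^\beta)\le1$. Fix $t\le T$, and let $Q$ be the Taylor polynomial of $Y$ at $t$ of degree $n$. On $[t-w,t]$,
$$|Y-Q|\le TP(b)(eBn^\beta w)^n=TP(b)e^{-n}\le TC_0/b.$$
Markov's inequality [21] states that a polynomial of degree at most $n$ satisfies $\sup|Q'|\le(2n^2/w)\sup|Q|$ on an interval of length $w$. Hence $|z(t)|=|Q'(t)|\le Cn^{2+\beta}/b$. Since $R\ge e$, there is $M\ge1$, independent of $\ell$, such that
$$|z(t)|\le\frac{v\,R(\ell)^M}{4b},\qquad t\le T. \tag{15}$$

*Step 3: the hidden response grows slowly.* Let $\ell':=\ell+M\ln R(\ell)$, $b':=e^{-\ell'}$ and $\tau:=t_{b'}-t_b\in[0,T]$. Lemma 3 gives $|z^\circ(t_{b'})|=v/(2b')$, while (15) gives $|z(t_{b'})|\le v/(4b')$. The inputs $u^\circ$ and $u$ agree before $t_b$, and both are bounded by $P(b')$ before $t_{b'}$. Therefore
$$\frac v{4b'}\le2P(b')\int_0^\tau|k|,\qquad\text{that is,}\qquad\int_0^\tau|k|\ge\frac v{8C_0}e^{-R(\ell')}.$$
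Applying (14) with $n=\lceil R(\ell')\rceil$ yields $T(eBn^\beta\tau)^n\ge ve^{-n}/(8C_0)$. Taking $n$th roots gives
$$t_{b'}-t_b\ge c\,R(\ell')^{-\beta}, \tag{16}$$
where $c>0$ does not depend on $\ell$.

*Step 4: summation.* Let $r_0:=0$ and $r_{j+1}:=r_j+M\ln R(r_j)$, so that $r_j\to\infty$. Every $t_b$ is less than $T$. Summing (16) therefore gives $\sum_{j\ge1}R(r_j)^{-\beta}\le T/c$. Since $R$ is nondecreasing,
$$\int_0^\infty\frac{d\ell}{R(\ell)^\beta\ln R(\ell)}\le\sum_{j\ge0}\frac{r_{j+1}-r_j}{R(r_j)^\beta\ln R(r_j)}=M\sum_{j\ge0}R(r_j)^{-\beta}<\infty.$$
With $\ell=\ln U$, this is (8). ∎

**Corollary 3.** Assume (A3), and let $\gamma>0$. The price $U^\gamma$ is achievable in the gate if and only if $\alpha<1/2$.

*Proof.* For this price, (8) is equivalent to $\int^\infty d\ell/(\ell^\beta\ln\ell)<\infty$, which holds exactly when $\beta>1$. ∎

**Remark 3.** Under (A2) and (A3), we have $\lambda(r)\asymp(\ln r)^{1/\alpha}$. The integrand in (8) thus exceeds that in (7) by a factor of order $\ln\rho/\ln\ln\rho$. Up to constants, this factor is $\ln(1/W(\lambda))/\ln\lambda$ at $\lambda=\lambda(\rho)$, which is the apparent relative degree of the actuator at that bandwidth.

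## 6 Examples

**Example 1.** *The logarithmic barrier with a lag.* Without a lag, (2) has $k\equiv1$. The signal $1/(h(1+h))$ dominates a barrier law satisfying (6), so Theorem 1 gives safety for every $b>0$.

Now pass the integrator through a lag with time constant $\mu>0$, so that $k(t)=1-e^{-t/\mu}\le t/\mu$. Along $y^\circ$, we have $u^\circ(t)\le2/(v(T-t))$, and hence
$$z^\circ(t)\le\int_0^t\frac{2(t-s)}{\mu v(T-s)}\,ds\le\frac{4\varepsilon}{\mu v^2}.$$
If $\varepsilon<\mu v^3/(8b)$, the disturbance in Lemma 3 stays admissible and drives $h$ to zero at time $T$. The barrier term alone thus fails from some initial margins for every $\mu>0$. By Proposition 2, the law (3) is safe for all $\mu$, $b$ and $v$, and it remains safe after any finite number of further lags is added.

**Example 2.** *A heated rod.* Consider
$$w_t=w_{xx}+d(t),\qquad w_x(t,0)=-bu(t),\qquad w_x(t,1)=0,$$
with zero initial temperature. Let $y(t):=w(t,1)$ be the temperature at the far end. Then (1) holds with
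$$W(s)=\frac{\sqrt s}{\sinh\sqrt s}=\prod_{j\ge1}\Big(1+\frac s{j^2\pi^2}\Big)^{-1}.$$
The product form gives (A2). The function $W$ has no zeros, its first pole is $-\pi^2$, and it is asymptotic to $2\sqrt s\,e^{-\sqrt s}$ on $\operatorname{Re}s\ge-1$. Hence (A3) holds with $\alpha=1/2$ and $\sigma=1$.

A lower limit on the temperature can be enforced by (3) at a subpolynomial price. If an upper limit is added, no controller achieves a polynomial price, even one that knows the rod and the sign of $b$. Table 1 lists the resulting rates.

**Table 1.** Prices given by Theorems 3 and 4, where $U=1/b$ and $C>0$ is arbitrary.

| Actuator | Constraint | Achievable | Not achievable |
|---|---|---|---|
| $k\ge0$, $W(\lambda)\asymp\lambda^{-q}$ | wall | $[\ln U\,(\ln\ln U)^2]^q$ | $[\ln U\,\ln\ln U]^q$ |
| heated rod | wall | $\exp(C\sqrt{\ln U}\,\ln\ln U)$ | $\exp(C\sqrt{\ln U\,\ln\ln U})$ |
| heated rod | gate | $U^{(\ln\ln\ln U)^2}$ | $U^{C\ln\ln\ln U}$ |

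## 7 Conclusion and Future Work

For a wall and an actuator with nonnegative impulse response, memory, probing and identification give no advantage over a barrier law beyond a factor of three in the disturbance. Within polynomially bounded prices, the cost of an unknown gain is determined by the transfer function on the positive real axis. For a gate and an actuator satisfying (A3), the cost is given by the stricter test (8), and polynomial prices cease to exist exactly at heat conduction.

Several questions remain open. The law (3) does not use the actuator model, whereas Algorithm 1 needs $k$ and $v$. We do not know the price in a gate when the shape of $k$ is also unknown. We also do not know the best constant in Theorem 2. Finally, the analysis assumes one input, exact measurement and no saturation, and it does not cover coupled inputs or measurement noise.

## References

1. M. Kamaldar. Composite adaptive control barrier functions for safety-critical systems with parametric uncertainty. *Int. J. Robust Nonlinear Control*, 2026. arXiv:2601.17683.
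2. A. D. Ames, X. Xu, J. W. Grizzle, P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Trans. Autom. Control* 62, 2017.
3. A. J. Taylor, A. D. Ames. Adaptive safety with control barrier functions. *American Control Conference*, 2020. arXiv:1910.00555.
4. B. T. Lopez, J.-J. Slotine. Unmatched control barrier functions: certainty equivalence adaptive safety. arXiv:2207.13873, 2022.
5. W. Xiao, C. Belta. High-order control barrier functions. *IEEE Trans. Autom. Control* 67, 2022.
6. P. Seiler, M. Jankovic, E. Hellstrom. Control barrier functions with unmodeled input dynamics using integral quadratic constraints. *IEEE Control Syst. Lett.* 6, 2022.
7. P. Krishnamurthy, F. Khorrami. Adaptive control barrier functions for nonlinear singularly perturbed systems. arXiv:2611.34866, 2026.
8. S. Di Gregorio, G. Carnevale, G. Notarstefano. Singular perturbations for control systems safety. arXiv:2611.01266, 2026.
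9. D. E. Miller, E. J. Davison. An adaptive controller which provides an arbitrarily good transient and steady-state response. *IEEE Trans. Autom. Control* 36, 1991.
10. J. B. Hoagg, D. S. Bernstein. Direct adaptive dynamic compensation for minimum phase systems with unknown relative degree. *IEEE Trans. Autom. Control* 52, 2007.
11. T. Berger, A. Ilchmann, E. P. Ryan. Funnel control: a survey. arXiv:2310.03449, 2023.
12. Y. Dong, Z. Guo, T. Berger. Prescribed-performance tracking under limited and degraded actuation. arXiv:2611.40837, 2026.
13. D. Ho. Consistent model chasing is minimax optimal: the exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651, 2026.
14. V. Saligrama. When can safe controllers adapt? Information before commitment. arXiv:2607.16895, 2026.
15. O. F. Abdel Aal, J. Chen, J. Viola, Y. Chen. Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs. arXiv:2610.17484, 2026.
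16. G. Gripenberg. Unique solutions of some Volterra integral equations. *Math. Scand.* 48, 1981.
17. W. Mydlarczyk. A condition for finite blow-up time for a Volterra integral equation. *J. Math. Anal. Appl.* 181, 1994.
18. L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
19. B. Laroche, P. Martin, P. Rouchon. Motion planning for the heat equation. *Int. J. Robust Nonlinear Control* 10, 2000.
20. T. I. Seidman. Two results on exact boundary control of parabolic equations. *Appl. Math. Optim.* 11, 1984.
21. P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*, Chapter 5. Springer, 1995.
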